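# Approximating low-congestion routing in directed networks by rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any $k$ paths in a directed network with $m$ edges can be rerouted, at a polylogarithmic cost in congestion, so that only $(k\log m)^{O(1)}$ packing constraints matter. For unsplittable flow in which every capacity is at least $B\geqslant 1$ times the largest demand, this bounds the integrality gap by $k^{O(1/B)}$ times a polylogarithmic factor, and gives a randomized algorithm with the same guarantee. It also gives the bound $m^{(1-\delta)/\lfloor B\rfloor}$, again up to polylogarithmic factors, for an absolute constant $\delta>0$. This improves polynomially on randomized rounding in general directed networks, for every sufficiently large constant $B$.

*Keywords:* Approximation algorithms; Integrality gap; Multicommodity flow; Packing; Routing

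## 1. Introduction

Write $[k]=\{1,\ldots,k\}$. An instance of the *unsplittable flow* problem (UFP) consists of a directed graph with $m$ edges, a capacity $b_e$ for each edge $e$, and pairs $(s_i,t_i)$, $i\in[k]$, with demands $\rho_i$ and weights $w_i$. A feasible routing gives one path each to some of the pairs, so that the demand crossing any edge is within its capacity. We wish to maximize the weight of the routed pairs. The key parameters are:

(a) $B=\min_e b_e$, after scaling so that $\max_i\rho_i=1$. We assume throughout that $B\geqslant1$.

(b) $y^*$, the optimum of the usual multicommodity flow linear program (LP).

(c) $L=\log_2(m+k+2)$.

The standard approach is to solve the LP and keep some of its flow paths. Choosing these paths is a packing problem, which Baveja and Srinivasan [2] call a *low-congestion routing problem* (LCRP). They show how to round it with a loss of $O(t^{1/\lfloor B\rfloor})$, where $t$ is the largest column sum. In a network, $t$ can be nearly as large as $m$. Accordingly, randomized rounding [14], its refinements [3,13], and combinatorial algorithms [1] all give guarantees of the form $m^{1/(B+O(1))}$ for constant $B$. Undirected networks admit polylogarithmic approximations with congestion two [9]. For general directed networks, we know of no earlier improvement of the exponent $1/B$ by a constant factor.

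No better rounding of the LCRP can give one. For a constant integer $B$, take $k$ paths such that every $B+1$ of them share an edge of capacity $B$. This needs $m=O(k^{B+1})$ edges. Each path can carry flow $B/(B+1)$, but only $B$ of the paths can be kept. The loss is $\Omega(k)=\Omega(m^{1/(B+1)})$.

A network, however, also allows a pair to follow parts of other pairs' paths. We show that this freedom always suffices to replace the LCRP by one with $(kL)^{O(1)}$ rows (Theorem 3.1). Applying [2] to the new LCRP, we obtain in randomized polynomial time a feasible routing of value at least
$$\frac{y^*}{L^{K}\cdot\min\{k^{K/B},\ m^{(1-\delta)/\lfloor B\rfloor}\}},$$
where $K$ and $\delta$ are positive absolute constants (Theorem 3.2). If all weights are one, we route at least $(y^*)^{1-K/B}/L^K$ pairs. Thus the polynomial loss in directed routing is governed by the amount of flow, and the size of the network enters only through $L$.

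The closest structural result that we know is due to Chekuri and Chuzhoy [6]. They show that two single-commodity linkages of size $k$ in an undirected graph can be chosen so that their union has $O(k^4)$ branch vertices. We have $k$ commodities, and directed cycles add a further difficulty: two paths that meet in opposite orders may be forced to meet arbitrarily often. We first bound the number of branch vertices in acyclic networks. We then reroute a general path system and cut it into few pieces, which form acyclic subnetworks with every edge in at most two of them.

Chuzhoy et al. [8] construct, for each constant $B$, directed instances of size $N$ with integrality gap $N^{\Omega(1/B)}$. So both of our exponents are optimal up to constant factors. We have not tried to optimize the constants: $K$ is large and $\delta$ is small. Our bounds improve on the earlier ones only when $B$ exceeds a large absolute constant.

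## 2. Preliminaries

### 2.1. Rounding, and a normal form

"Efficiently" means by a randomized algorithm in expected polynomial time. All graphs that we construct have size polynomial in $m+k$, so the logarithms of their sizes are $O(L)$. The *congestion* of a family of paths is the largest number of them on one edge. We use the following special case of Theorem 3.1(i) of [2].

(R) Let $A$ be a 0–1 matrix with column sums at most $t$, where $t\geqslant1$, and let $b$ have all entries at least $B\geqslant1$. Given $x\in[0,1]^n$ with $Ax\leqslant b$, we can efficiently find $z\in\{0,1\}^n$ with $Az\leqslant b$ and $\sum_jz_j=\Omega(\sum_jx_j/t^{1/\lfloor B\rfloor})$.

We also use the Chernoff bound for a sum $Y$ of independent indicator variables:
$$\Pr[Y\geqslant R]\leqslant2^{-R}\qquad\text{if }R\geqslant6\,\mathrm E[Y].\tag{1}$$
Suppose that a fractional routing sends one unit for each pair, with all loads at most $\Lambda$, and that $\Lambda$ is at least a suitable multiple of $L$. By (1), sampling one flow path per pair gives congestion at most $6\Lambda$ with probability at least $0.9$.

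A family of paths is in *normal form* if their union has maximum total degree three and their ends are distinct vertices of degree one. Vertices of degree three are *branch vertices*. Any family can be put in this form, as follows.

Make vertex-disjoint copies of the edges that it uses. For each path, add private edges joining the copies of its consecutive edges, and a private first and last edge. Gather the edges entering each copy by a binary in-tree, and those leaving it by a binary out-tree.

This construction preserves congestion and acyclicity. Any path between the new ends of a pair projects to a walk between its old ends, which uses exactly the edges whose copies the path uses.

### 2.2. Product flows

Consider a graph with $k$ pairs in normal form, and positive edge lengths. An *$i$-path* is a shortest $(s_i,t_i)$-path. The union $D_i$ of all $i$-paths is acyclic, and every $(s_i,t_i)$-path in it is an $i$-path. For $v\in D_i\cap D_j$, define the *offset*
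$$o_{ij}(v)=\operatorname{dist}(s_i,v)-\operatorname{dist}(s_j,v).$$
The two ends of an edge $e\in D_i\cap D_j$ have the same offset, which we denote by $o_{ij}(e)$. Three properties will be used repeatedly.

(P1) Two common vertices of an $i$-path and a $j$-path appear in the same order on both if and only if they have the same offset. In that case, exchanging the subpaths between them gives an $i$-path and a $j$-path again.

Indeed, if the order is the same, both subpaths are shortest and so have equal length. If it is not, one of the two distances increases while the other decreases.

(P2) If $u,v\in D_j$ lie on an $i$-path $P$ and $o_{ij}(u)=o_{ij}(v)$, then the subpath of $P$ between them lies in $D_j$ and has this offset throughout.

This holds because the length of that subpath equals the increase in distance from $s_j$.

(P3) If $u$ and $v$ both lie on an $i$-path, a $j$-path and an $l$-path, then they agree in at least one of $o_{ij},o_{il},o_{jl}$.

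This holds because two of the three paths visit $u$ and $v$ in the same order. Bodwin [4] uses the same observation for distance preservers.

Given positive edge weights $\omega_e$, the *product flow* chooses an $i$-path $P$ with probability $\prod_{e\in P}\omega_e/Z_i$, where $Z_i$ is the normalizing sum. Let $f_i(e)$ and $f_i(v)$ be the probabilities that this path contains $e$ and $v$, and let $f=\sum_if_i$. The random path is a Markov chain, in both directions. The exchange in (P1) preserves the product of the two paths' probabilities. All these quantities can be computed by dynamic programming on $D_i$.

Our first lemma is a form of iterative scaling [10].

**Lemma 2.1.** *Let $g$ be the load vector of a fractional routing that sends one unit along $i$-paths for each $i$. For $\zeta\in(0,1)$, we can find a product flow with $|f(e)-g_e|\leqslant\zeta$ for all $e$, in time polynomial in the input size and $1/\zeta$.*

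**Proof.** Let $\Psi=\sum_i\ln Z_i-\sum_eg_e\ln\omega_e$. We have $\ln Z_i\geqslant\sum_{e\in P}\ln\omega_e$ for every $i$-path $P$, and averaging over the given routing shows that $\Psi\geqslant0$. Start from $\omega\equiv1$, where $\Psi$ is at most $k$ times the number of edges.

Multiplying $\omega_e$ by $1+s$ multiplies $Z_i$ by $1+sf_i(e)$. For $|s|\leqslant1/2$, the change in $\Psi$ is therefore at most $s(f(e)-g_e)+ks^2$. While some edge violates the claim, one of $s=\pm\zeta/(2k)$ decreases $\Psi$ by at least $\zeta^2/(4k)$. □

The next lemma uses a path-switching involution in the manner of [11]. Its consequence (2) plays the role that the weight bound of [5] plays for regular branching programs.

Fix $i\neq j$ and $v\in D_i\cap D_j$. Let $X$ and $Y$ be independent continuations from $v$ of a random $i$-path and a random $j$-path. By (P1), their common vertices all have the offset of $v$ and appear in the same order. Let $z$ be the last of them.

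**Lemma 2.2.** *Stop $X$ and $Y$ by the same rule, which depends only on the part of the path traversed so far. The total variation distance between the laws of the two stopped paths is at most $2\Pr[X\text{ stops strictly after }z]$.*

**Proof.** Exchanging the subpaths from $v$ to $z$ leaves $z$ unchanged, and is a probability-preserving involution. On the event that both paths stop at or before $z$, it interchanges the stopped paths. So the distance is at most the probability that $X$ or $Y$ stops after $z$. The involution also shows that these two events are equally likely. □

Let $\Delta_{ij}(v)$ be the maximum of $|f_i(e)/f_i(v)-f_j(e)/f_j(v)|$ over the edges $e$ at $v$. Apply Lemma 2.2 with the rule "stop after one edge", forwards and backwards. Two paths have at most one first and one last common vertex of a given offset. Hence, for every $o$,
$$\sum_{v:\ o_{ij}(v)=o}f_i(v)f_j(v)\Delta_{ij}(v)\leqslant4.\tag{2}$$

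## 3. Results

We treat a single commodity first, then acyclic networks, and then general networks. In the next proof, cycles and strands ignore edge directions. To *push* along one is to add an amount to its forward edges and subtract that amount from its backward edges.

**Lemma 3.1.** *Let $x$ be a rational flow with values in $[0,1]$ on an acyclic graph with $n$ vertices and maximum degree three. Suppose that $x$ is conserved except at $T\geqslant1$ terminals, each of degree one. We can efficiently find a flow with values in $[0,2]$ and the same net flow at every vertex, whose support has $O((nT)^{2/3})$ branch vertices.*

**Proof.** We may assume that $n>T^2$. Let $\lambda=\lceil(n/T^2)^{1/3}\rceil$. Call an edge *fractional* if its value is not an integer, *full* if its value is $1$, and *high* if its value exceeds $1$. Let $\Phi$ be the number of fractional edges plus $\lambda$ times the number of high edges. Initially $\Phi\leqslant3n/2$. We decrease $\Phi$ by two kinds of moves.

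The first move applies if the fractional edges contain a cycle. Push along it until some edge becomes integral.

Otherwise the fractional edges form a forest whose leaves are terminals. Cutting it at its at most $T$ vertices of degree three gives at most $2T$ paths, which we call *strands*. A vertex is *special* if it is a terminal, has three fractional edges, or has a high edge. There are at most $2T+3n/\lambda$ special vertices.

By conservation, any other vertex in the support has exactly two full edges, or exactly two fractional edges, or two fractional edges and one full edge. In the last case we call it a *junction*. The full edges split into directed paths, called *links*, that end at junctions or special vertices and contain no such vertex internally. A link is *short* if it has at most $\lambda$ edges.

The second move applies if more than $20\lambda^2$ short links join junctions of one strand to junctions of another. Two of these links are then at least $5\lambda^2$ edges apart on both strands. Push along the resulting cycle until a strand edge becomes integral. The amount pushed is less than $1$, so all values stay in $[0,2]$. By conservation, one of the two strand segments becomes entirely integral. Thus $\Phi$ changes by at most $-5\lambda^2+2\lambda(1+\lambda)<0$.

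After $O(n)$ moves, neither kind applies. Call a junction *good* if its link ends at another junction of the same strand. Let $V_0$ consist of the special vertices and the junctions that are not good. Count the links that are not short, that end at a special vertex, or that are short and join distinct strands. This gives
$$|V_0|=O(n/\lambda+T^2\lambda^2)=O((nT)^{2/3}).$$

It remains to remove most good junctions. For a strand $S$, let $H_S$ consist of $S$ and the links of its good junctions. These subgraphs are edge-disjoint. Orient $S$, and let $\chi$ be its signed incidence vector. By conservation, there is $\sigma\in(0,1)$ such that $z=x-\sigma\chi$ is integral on $H_S$.

Consider a vertex of $H_S$ outside $V_0$. All its nonzero edges lie in $H_S$, and $z$ is conserved there with values in $\{0,1\}$. So either zero or two of its edges have $z=1$. The vertices with two such edges, together with the edges of value $z=1$ between them, form disjoint directed paths, which we call *lanes*. Each lane is entered by an edge from $V_0$, so there are at most $3|V_0|$ lanes over all strands.

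Now walk along $S$. On reaching a lane, move within it, in either direction, to the last vertex of $S$ that it contains, and continue along $S$ from there. This walk has the same ends as $S$ and repeats no edge. Let $\chi'$ be its signed incidence vector, and replace $x$ on $H_S$ by $z+\sigma\chi'$.

Each edge receives its value under $x$, its value under $z$, or $1\pm\sigma$, and all net flows are unchanged. Outside $V_0$, the support now branches only where a walk enters or leaves a lane. Hence it has at most $7|V_0|$ branch vertices. □

**Lemma 3.2.** *Suppose we are given $k$ paths of congestion at most $\Lambda$ whose union is acyclic. We can efficiently find paths with the same ends inside this union, of congestion at most $\Lambda L^{O(1)}$, such that the set of paths through an edge takes only $O(k^{32})$ different values.*

**Proof.** Pass to normal form, and increase $\Lambda$ to a suitable multiple of $L$ if necessary. Suppress the vertices of degree two, and let $N$ be the number of branch vertices. Assuming $N\geqslant2k^2$, we show how to reduce $N$ to $O(k^4N^{3/4})$ with congestion at most $30\Lambda$.

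Number the vertices in topological order, and let the length of an edge be the difference of the numbers of its ends. Every path is then shortest, and each $o_{ij}$ is constant. Let $g_e$ be the number of given paths on $e$, so that $1\leqslant g_e\leqslant\min\{k,\Lambda\}$. Apply Lemma 2.1 with $\zeta=1/N$, and put
$$\Delta(v)=\sum_{i\neq j}f_i(v)f_j(v)\Delta_{ij}(v),$$
where the sum is over the pairs with $v\in D_i\cap D_j$. By (2), $\sum_v\Delta(v)\leqslant4k^2$. For an edge $e$ at $v$ we have $f(v)\geqslant f(e)\geqslant1/2$, so
$$\left|\frac{f_i(e)}{f(e)}-\frac{f_i(v)}{f(v)}\right|
=\frac{\bigl|\sum_j\bigl(f_i(e)f_j(v)-f_i(v)f_j(e)\bigr)\bigr|}{f(e)f(v)}\leqslant4\Delta(v).\tag{3}$$

Split the branch vertices, in topological order, into blocks of $n=\lceil N^{3/4}\rceil$ vertices, the last possibly smaller. Each given path enters and leaves a block at most once, so a block has at most $2k$ boundary edges. Regard these as pendant edges, apply Lemma 3.1 to $g/\Lambda$ in each block, and scale back. We obtain a flow $z\leqslant2\Lambda$ that equals $g$ outside the interiors of the blocks. Its support has $O(Nk^{2/3}n^{-1/3})$ branch vertices.

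Let $U$ be a connected component of a block, and let $\Delta(U)=\sum_{v\in U}\Delta(v)$. Inside $U$, the difference $z-g$ is a circulation. Let $\gamma_i$ be the minimum of $f_i(e)/g_e$ over the edges incident with $U$. Inside $U$, replace $f_i$ by
$$f_i'=(f_i-\gamma_ig)+\gamma_iz.$$
After this is done for every $U$, each $f'_i$ is a nonnegative unit $(s_i,t_i)$-flow. Since $\sum_i\gamma_i\leqslant3/2$, all loads are at most $5\Lambda$.

By (3) and the choice of $\zeta$, every edge inside $U$ satisfies
$$f_i(e)-\gamma_ig_e\leqslant k\,(8\Delta(U)+2/N).$$
So the total load on the edges with $z_e=0$ is $O(k^4n)$. Now sample one path from each $f_i'$. The expected number of branch vertices in their union is
$$O(Nk^{2/3}n^{-1/3}+k^4n)=O(k^4N^{3/4}).$$
By Markov's inequality and (1), both required bounds hold with constant probability.

This step replaces $N$ by at most $N^{7/8}$ until $N=O(k^{32})$. So $O(\log L)$ steps suffice, and the final congestion is $\Lambda L^{O(1)}$. The final union consists of $O(k^{32})$ unbranched segments, and the set of paths is constant along each. □

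We now allow directed cycles. Consider a product flow, in the setting of Section 2.2, on a graph with $M$ edges in which $f(e)\geqslant1/2$ for every $e$.

Choose $\xi_1,\ldots,\xi_k$ independently and uniformly from $[1,2]$, generating their bits as needed. The *leader* of an edge $e$ is the index $j$ that maximizes $\xi_jf_j(e)$. This is a correlated rounding in the spirit of [12]. The leader satisfies $f_j(e)\geqslant\theta$, where $\theta=1/(4k)$.

On an $i$-path, an edge $e$ with leader $j$ has *type* $(j,o_{ij}(e))$. The *alternation number* of two distinct types on the path is the length of a longest subsequence of edges whose types alternate between the two.

**Lemma 3.3.**

(i) *Fix $j\neq j'$ and $o$. The expected number of vertices $v$ that have $o_{jj'}(v)=o$ and are incident with edges led by $j$ and by $j'$ is $O(k^3)$.*

(ii) *There is a class of* regular *$i$-paths, defined independently of $\xi$ and of total probability at least $1-1/M$, with the following property. For any regular path and any two distinct types, the expectation over $\xi$ of their alternation number is $O(kL^2)$.*

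**Proof.** For $j\neq j'$, write $r=\ln(f_j/f_{j'})$ and $h=\ln(\xi_{j'}/\xi_j)$. The density of $h$ is at most $2$. An edge led by $j$ has $r\geqslant h$, and an edge led by $j'$ has $r\leqslant h$.

(i) Such a vertex has $f_j(v),f_{j'}(v)\geqslant\theta$. If $\Delta_{jj'}(v)\leqslant\theta/2$, then on each of the two edges $r$ is within $2\Delta_{jj'}(v)/\theta$ of $r(v)$, and hence so is $h$. Thus in all cases $v$ is counted with probability at most $8\Delta_{jj'}(v)/\theta$. By (2), these probabilities sum to at most $32\theta^{-3}$.

(ii) Let $\alpha_i(v)$ be the total weight of the $(s_i,v)$-paths in $D_i$. Let $\beta_i(v)$ be that of the $(v,t_i)$-paths in $D_i$, divided by $Z_i$. On $D_i\cap D_j$, put $\varphi_j=\ln(\alpha_j/\alpha_i)$ and $\psi_j=\ln(\beta_j/\beta_i)$. For an edge $e=(u,v)$ of $D_i\cap D_j$,
$$\ln(f_j(e)/f_i(e))=\varphi_j(u)+\psi_j(v).\tag{4}$$
We first show that $\varphi_j$ and $\psi_j$ fluctuate little along a typical path.

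Fix $j\neq i$, an offset $o$, and $\varepsilon\in(0,1]$. Call $v$ *heavy* if $f_j(v)\geqslant\theta$ and $o_{ij}(v)=o$. Stop a path from a heavy vertex $v$ as soon as it uses an edge outside $D_i\cap D_j$, or reaches a vertex $u$ with $|\psi_j(u)-\psi_j(v)|\geqslant\varepsilon$. The continuations of both commodities must stop, since their last edges are private.

A stopped path either has probability zero for one of the two commodities, or has likelihood ratio $\exp(\psi_j(u)-\psi_j(v))$. So the two laws are at total variation distance at least $(1-\exp(-\varepsilon))/2\geqslant\varepsilon/4$.

Divide a random $i$-path $P$ into *rounds*. A round begins at a heavy vertex and runs up to, but not including, its stopping vertex. The next round begins at the first heavy vertex not yet passed.

Let $Q$ be an independent random $j$-path, and condition on $P$ up to the start $v$ of a round. With probability at least $\theta$, $Q$ contains $v$. By Lemma 2.2, the last common vertex of $P$ and $Q$ of offset $o$ therefore lies in this round with probability at least $\theta\varepsilon/8$. These events are disjoint for different rounds. So, from the start of any round, the expected number of remaining rounds is at most $8/(\theta\varepsilon)$.

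Repeated use of Markov's inequality shows that there are more than $s\lceil16/(\theta\varepsilon)\rceil$ rounds with probability at most $2^{-s}$. The same argument applies to $\varphi_j$, with paths read backwards.

Call $P$ regular if it has $O(kL/\varepsilon)$ rounds in both directions, for every $j\neq i$, every $o$, and every $\varepsilon\in[1/M,1]$ that is a power of two. With a suitable constant, a union bound gives the required probability.

Now fix a regular $P$ and two distinct types $(j,o)$ and $(j',o')$. If $j=j'$, their alternation number is at most two by (P2). Otherwise, call an edge of $P$ a *$j$-edge* if $f_j(e)\geqslant\theta$ and $o_{ij}(e)=o$, and define $j'$-edges similarly. Let $I$ be the intersection of the subpath spanned by the $j$-edges and the subpath spanned by the $j'$-edges. By (P2), $I\subseteq D_j\cap D_{j'}$.

Split $I$ greedily into intervals $W_1,W_2,\ldots$, ending each as soon as it contains both a $j$-edge and a $j'$-edge. The last interval may be incomplete. This partition does not depend on $\xi$.

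An alternating sequence lies in $I$, except possibly for its first and last edges, and has at most two edges in any $W_a$. Between consecutive edges of the sequence, $r$ crosses the level $h$. Let $\eta_a$ be the oscillation (maximum minus minimum) of $r$ on $W_a\cup W_{a+1}$. It follows that the expected alternation number is
$$O\Bigl(1+\sum_a\min\{1,\eta_a\}\Bigr).$$

By (4), it is enough to bound the corresponding sums for $\varphi_j,\psi_j,\varphi_{j'}$ and $\psi_{j'}$. Those with index $i$ vanish. Suppose that $\psi_j$ oscillates by at least $2\varepsilon$ on $W_a\cup W_{a+1}$, where $a\geqslant2$. Since $W_{a-1}$ contains a heavy vertex, some round stops in $W_{a-1}\cup W_a\cup W_{a+1}$. By regularity, this happens for $O(kL/\varepsilon)$ values of $a$.

Summing over the $O(L)$ values of $\varepsilon$ gives $O(kL^2)$, and the oscillations of size $O(1/M)$ contribute $O(1)$ in total. The other functions are treated in the same way, reading backwards for $\varphi_j$ and $\varphi_{j'}$. □

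The next lemma reduces general networks to acyclic ones.

**Lemma 3.4.** *Suppose we are given $k$ paths in normal form, of congestion at most $\Lambda$. We can efficiently find paths with the same ends and congestion $O(\Lambda+L)$, cut them into $O(k^{17}L^2)$ pieces, and label the pieces from $[k]$, so that:*

(i) *the pieces with any one label have an acyclic union;*

(ii) *the pieces through any one edge have at most two different labels.*

**Proof.** Increase $\Lambda$ to a suitable multiple of $L$ if necessary. Among the fractional routings of all $k$ pairs with loads at most $\Lambda$, find one of minimum total load. Let the length of an edge be one plus the optimal dual variable of its load constraint. By complementary slackness, all flow paths are shortest.

Sample one flow path per pair, with congestion at most $6\Lambda$, and delete the unused edges. Lemma 2.1, with $\zeta=1/2$, now gives a product flow with $1/2\leqslant f(e)\leqslant7\Lambda$ on all $M$ remaining edges. Draw $P_1,\ldots,P_k$ independently from it. These are the paths that we shall label. By (1), their congestion is $O(\Lambda)$ with probability at least $0.9$.

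*Marked offsets.* Say that $j$ is *present* at $v$ if $v\in P_j$ or $f_j(v)\geqslant\theta$. For each three distinct indices, choose a maximal set $S$ of vertices at which all three are present, such that any two vertices of $S$ differ in all three offsets. *Mark* the three offsets of every vertex of $S$. Also mark the value $0$ of each $o_{ii}$.

To bound $|S|$, take for each of the three indices $j$ either $P_j$ or a fresh random $j$-path, with equal probability. A given vertex of $S$ lies on all three paths with probability at least $(\theta/2)^3$. By (P3), at most one vertex of $S$ does so. Hence $|S|\leqslant8\theta^{-3}$, and each $o_{ij}$ has $O(k^4)$ marked values. By maximality:

(Q) If $i,j,l$ are present at $v$, then at least one of $o_{ij}(v),o_{il}(v),o_{jl}(v)$ is marked.

The marks do not depend on $\xi$, which we draw next.

*The labels.* An edge of $P_i$ with leader $j$ is an *anchor* if $o_{ij}(e)$ is marked. So the anchors of $P_i$ have $O(k^5)$ possible types. An *excursion* is a maximal subpath of $P_i$ without anchors. It is *closed*, of type $(j,o)$, if the edges immediately before and after it are both anchors of type $(j,o)$. It then lies in $D_j$, by (P2). All other excursions are *open*.

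Two closed excursions, of type $(j,o)$ on $P_i$ and of type $(j',o')$ on $P_{i'}$, *conflict* if $j\neq j'$ and they share an edge $e$. Apply (Q) to $i$, $i'$ and the leader of $e$. Since $e$ is an anchor of neither path, the offset $\bar o=o_{ii'}(e)$ is marked.

Group the conflicts by $(i,i',\bar o,j,o,j',o')$. There are $O(k^{16})$ possible groups, and their list does not depend on $\xi$. In each group, choose a maximal set of conflicts no two of which share an excursion. Then declare all excursions of the chosen conflicts open. No conflicts remain.

Label the edges of each remaining closed excursion of type $(j,o)$ by $j$. Label every other edge of $P_i$ by its leader. The pieces are the maximal subpaths with constant label.

An edge labelled $j$ lies in $D_j$, which proves (i). An edge can receive only its leader and the common label of the closed excursions through it, which proves (ii). It remains to count the pieces.

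*The number of chosen conflicts.* For $i\neq i'$, call the two subpaths of $P_i$ and $P_{i'}$ between consecutive common vertices of one offset a *lens*. By (P2), different lenses are edge-disjoint on each path. Exchanging the sides of any set of lenses preserves the common vertices, the lenses, and the probability of the pair of paths.

Form a *hybrid* $P_{ii'}$ from $P_i$ by exchanging each lens independently with probability $1/2$. The hybrid is then itself distributed as a random $i$-path, and is independent of $\xi$.

Suppose that $\nu$ conflicts were chosen in the group $(i,i',\bar o,j,o,j',o')$. Take one shared edge of offset $\bar o$ from each. By (P1), these edges $e_1,\ldots,e_\nu$ have the same order on both paths. They lie in distinct excursions on each. So, between $e_s$ and $e_{s+1}$, the path $P_i$ has an anchor of type $(j,o)$ and the path $P_{i'}$ has an anchor of type $(j',o')$.

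Each of these anchors lies on the hybrid with probability at least $1/2$, independently for different $s$. On the hybrid they have types $(j,o)$ and $(j',\bar o+o')$. Use the first kind for odd $s$ and the second kind for even $s$. Conditional on $P_1,\ldots,P_k$ and $\xi$, the expected alternation number of these two types on the hybrid is then at least $(\nu-2)/4$.

On the other hand, condition on all the paths and hybrids. By Lemma 3.3(ii), the expectation of this number over $\xi$ is $O(kL^2)$ if the hybrid is regular. Otherwise the number is at most $M$, and this case has probability at most $1/M$. Summing over the groups, the expected number of chosen conflicts is $O(k^{17}L^2)$.

*The number of pieces.* Apply Lemma 3.3(ii) in the same way to each $P_i$ and each two of its possible anchor types. In expectation, successive anchors differ in type $O(k^{12}L^2)$ times over all paths. Up to an additive $2k$, this also bounds the number of excursions that were open originally. Thus the expected number of label changes between adjacent anchors, or at the ends of open excursions, is $O(k^{17}L^2)$.

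Any other change occurs at a vertex $v\in P_i$ between two edges that are not anchors and have distinct leaders $j$ and $j'$. By (Q), $o_{jj'}(v)$ is marked. By Lemma 3.3(i), the expected number of these changes over all paths is $O(k^{10})$.

Markov's inequality now shows that the construction succeeds with constant probability. □

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Given $k$ paths of congestion at most $\Lambda$ in any directed graph with $m$ edges, we can efficiently find paths $P'_1,\ldots,P'_k$ with the same ends, and a family $\mathcal F$ of subsets of $[k]$, such that:*

(i) *$|\mathcal F|\leqslant(kL)^C$, and every member of $\mathcal F$ has size at most $\Lambda L^C$;*

(ii) *for every edge $e$, the set $\{i: e\in P'_i\}$ is contained in a member of $\mathcal F$.*

**Proof.** Pass to normal form and apply Lemma 3.4. For each label, apply Lemma 3.2 to the pieces with that label. The rerouted pieces keep their ends, so they concatenate to an $(s_i,t_i)$-walk for each $i$. They also stay inside the union of the old pieces with their label, so each edge still carries at most two labels.

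For each label and each edge, consider the set of pairs that have a piece with this label on this edge. Altogether there are $(kL)^{O(1)}$ such sets, each of size at most $\Lambda L^{O(1)}$. Let $\mathcal F$ consist of the unions of at most two of them. Finally, project the walks to the original graph and delete their cycles. □

**Theorem 3.2.** *There are absolute constants $K,\delta>0$ such that, for any UFP instance on a directed graph with $B\geqslant1$ and $y^*>0$, we can efficiently find a feasible routing of value at least:*

(i) $y^*/(L^Kk^{K/B})$;

(ii) *$(y^*)^{1-K/B}/L^K$, if all weights are one;*

(iii) $y^*/(L^Km^{(1-\delta)/\lfloor B\rfloor})$.

**Proof.** Discard the pairs that have no path. Any remaining pair can be routed alone. So the pairs of weight at most $\max_iw_i/(2k)$ contribute at most $y^*/2$ to the LP, and we discard them too.

As in [13], we group the rest. The pairs with $\rho_i\leqslant1/k$ form one class, all of which can be routed together. The others form $O(L^2)$ classes, within each of which the weights and the demands vary by at most a factor of two. Some class contributes $\Omega(y^*/L^2)$, and we may assume that it is of the second kind.

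Let $\rho$ be the largest demand in this class. Let $x_i$ be the fraction of pair $i$ routed by the LP, and let $F=\sum_ix_i$, summed over the class. If $F<200$, a single pair suffices.

Otherwise, note that edge $e$ can hold $c_e=\lfloor b_e/\rho\rfloor\geqslant\lfloor B\rfloor$ paths of the class, while the LP sends at most $4c_e$ through it fractionally. Independently for each pair, with probability $x_i/24$, choose one of its flow paths in proportion to its flow. Let $\Lambda$ be a suitable multiple of $L$. By (1) and Chebyshev's inequality, with constant probability we obtain at least $F/48$ paths, with at most $\max\{c_e,\Lambda\}$ on each edge $e$. Keep $q=\lceil F/48\rceil$ of them. If $\lfloor B\rfloor\geqslant\Lambda$, they are already feasible, so assume that $\lfloor B\rfloor<\Lambda$.

Replace each edge $e$ by $\min\{q,\lfloor c_e/\lfloor B\rfloor\rfloor\}$ parallel copies, and spread its paths evenly over them. The congestion is now at most $2\Lambda$. Any routing with at most $\lfloor B\rfloor$ paths on each copy is feasible in the original network.

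Apply Theorem 3.1, and consider the LCRP that allows at most $\lfloor B\rfloor$ paths from each member of $\mathcal F$. It has a fractional solution of value $q/L^{O(1)}$, and its column sums are at most $q^CL^{O(1)}$. By (R), we can route at least
$$q\big/\bigl(L^{O(1)}q^{C/\lfloor B\rfloor}\bigr)\tag{5}$$
pairs. We have $\lfloor B\rfloor\geqslant B/2$ and $q\leqslant k$, and also $q\leqslant y^*$ when all weights are one. This proves (i) and (ii).

For (iii), let $\delta=1/(C+1)$. If $q\leqslant m^\delta$, then $q^C\leqslant m^{1-\delta}$ and (5) suffices.

Otherwise, return to the $q$ sampled paths. Only the edges with $c_e<\Lambda$ can be overloaded, and each of them carries at most $\Lambda$ paths. So at least half of the paths contain at most $2m\Lambda/q\leqslant2\Lambda m^{1-\delta}$ such edges. Give each of these paths the fractional value $1/\Lambda$, and apply (R) with one row for each such edge. □

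Theorem 3.2 bounds the integrality gap of the multicommodity flow LP as well as the approximation ratio. It remains open to find the best constant in the exponent, and to decide whether the factor $L^K$ in (i) and (ii) can be made independent of $m$.
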